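# Location invariant confidence intervals for the tail index under shape constraints: finite sample coverage and optimal order of length

Claude

*Autonomous unpublished manuscript*

**Abstract:** Starting from the location invariant Hill-type statistic of Fraga Alves (2001) and Li, Peng and Nadarajah (2008), a confidence interval for the tail index is constructed that keeps its level at every sample size. The model is qualitative: the reciprocal hazard rate is convex, its ratio to the distance from the finite left endpoint is nonincreasing, and the index is at least $-1$. No bias bound or second order parameter is required. With an explicit threshold rule and $n\ge64$, the expected length at each distribution is within a factor, depending only on the level, of the smallest that any valid interval has there. Neither shape condition can be dropped. A second location invariant interval is valid whenever the second order function $A$ has constant sign and $t^b|A(t)|$ is nonincreasing for a known $b>0$. For a nonnegative index, its expected truncated length is optimal at each distribution up to a factor depending on $b$ and the level. Some familiar models are worked out.

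## 1. Introduction

This paper is about location invariant confidence intervals for the tail index. Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) with distribution function (d.f.) $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. Put $U(t)=F^{\leftarrow}(1-1/t)$. We write $F\in D(G_\gamma)$ if the normalized maxima converge in law to
$$G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0.$$
Heavy tails correspond to a positive tail index $\gamma$.

A shift of the data leaves $\gamma$ unchanged, but it changes the estimator of Hill (1975). Fraga Alves (2001) therefore introduced
$$\widehat\gamma^H_n(k_0,k)=\frac1{k_0}\sum_{i=0}^{k_0-1}\ln\frac{X_{n-i,n}-X_{n-k,n}}{X_{n-k_0,n}-X_{n-k,n}},\qquad k_0<k<n. \tag{1.1}$$
Araújo Santos et al. (2006) studied the version that subtracts a central order statistic or the minimum. For $k_0=o(k)$ and $k=o(n)$, the subtraction creates a bias of order $(k_0/k)^\gamma$. Li, Peng and Nadarajah (2008) removed this term with the moment ratios of Caeiro and Gomes (2002), using a tuning parameter that depends on $\gamma$. Their Table 2 shows that interval estimation remains difficult. At nominal level 0.95, the interval of Fraga Alves has coverage between 0.68 and 0.75 for Burr and Fréchet samples. Their own interval, tuned with the true $\gamma$, has coverage 0.908 for Pareto samples of size 2000.

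Uniformly valid intervals have been studied by several authors. Those of Drees (2001) and Sasaki and Wang (2024) use a bound on the bias. Carpentier and Kim (2014) adapt to the second order parameter up to logarithmic factors, given a bound on the second order constant and a separation condition. Zhou (2026) needs no such bound, but assumes a power second order term with exponent in a known range and a remainder of known order. These guarantees are asymptotic, and the intervals are not location invariant. The finite sample inequalities of Boucheron and Thomas (2015) and Lederer et al. (2025) involve the unknown bias. Over the usual second order classes, even adaptive point estimation loses a power of $\ln\ln n$ (Carpentier and Kim, 2015).

Our approach uses the sign of the bias of (1.1). A shift acts as a second order term with parameter $-\gamma$, and a procedure that removes this term exactly overcorrects terms that decay faster. Under two shape conditions this becomes a pair of exact inequalities: $\widehat\gamma^H_n(j,n-1)$ gives an upper confidence limit, and $\widehat\gamma^H_n(j/2,j)$ gives a lower one. Both limits stay valid when $j$ is chosen from the observations below the threshold. For one such choice, the expected length is optimal up to a constant at every distribution of the model, with no logarithmic loss. We know of no published two-sided interval for $\gamma$ with these properties. Our models and those cited above are not nested.

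Several ideas are borrowed. Comparison through convex transformations goes back to van Zwet (1964) and Barlow and Proschan (1966). Dümbgen (2003) and Cai, Low and Xia (2013) showed that shape constraints permit adaptive inference in regression, and our optimality criterion comes from the latter paper. Our threshold rules are relatives of the sequential rule of Drees and Kaufmann (1998). The lower bounds modify the tail beyond a high level, as in Hall and Welsh (1984).

Section 2 states the results, section 3 treats some familiar models, and section 4 contains the proofs.

## 2. The main results

Every d.f. below has a positive continuous density $f$ on its support $(x_*,x^*)$. Put
$$\bar F=1-F,\qquad R=\bar F/f,\qquad V(z)=U(e^z),\quad z>0,$$
so that $V'=R(V)$. When $R$ is convex or concave, let $R'$ be its right derivative and put $\xi(z)=R'(V(z))$. Then $\xi$ is monotone and equals $(\ln V')'$ almost everywhere. If $\xi$ has a finite limit $\gamma$, then $F\in D(G_\gamma)$ by the von Mises condition. The generalized Pareto law with index $g$ has $\xi\equiv g$ and, up to location and scale,
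$$V(z)=V_g(z):=\int_0^ze^{gy}\,dy.$$

We write $s=1+\gamma^+$, where $\gamma^+=\max(\gamma,0)$, and fix $\theta\in(0,1/2)$. An interval $I=I(X_1,\dots,X_n)$ is *valid* on a class if $P_F(\gamma\in I)\ge1-\theta$ for every $F$ in the class. Its length is $|I|$, and an empty interval has length zero.

Let $\mathcal C$ be the class of d.f.s with $x_*>-\infty$ and $\gamma\ge-1$ such that

- **(C1)** $R$ is convex;
- **(C2)** $R(x)/(x-x_*)$ is nonincreasing.

Condition (C2) says that $X_1-x_*$ has an increasing generalized failure rate (cf. Lariviere, 2006). Define
$$h(z)=\frac{V'(z)}{V(z)-x_*},\qquad \Delta(z)=h(z)-\xi(z).$$
Lemma 4.1 shows that $\gamma$ is finite and that $\xi(z)\le\gamma\le h(z)$ for every $z$.

Let $F_v$ be the conditional d.f. of $X_1$ given $X_1>v$, where $x_*<v<x^*$. If $F\in\mathcal C$, then $F_v\in\mathcal C$, because $R$ is unchanged and $(x-x_*)/(x-v)$ decreases.

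For even $j\in[2,n-2]$, let $a_j$ be the $\theta/2$-quantile of the mean of $j$ independent standard exponential variables. Let $q_j(g)$ be the $(1-\theta/2)$-quantile of $\widehat\gamma^H_n(j/2,j)$ under the generalized Pareto law with index $g$. It does not depend on $n$. Define $I_j=[\underline\gamma_j,\overline\gamma_j]$ by
$$\underline\gamma_j=\inf\{g\ge-1:\ q_j(g)\ge\widehat\gamma^H_n(j/2,j)\},\qquad \overline\gamma_j=\frac{\widehat\gamma^H_n(j,n-1)}{a_j}. \tag{2.1}$$

We begin with the coverage of these intervals.

**Theorem 2.1.** *Let $\tau$ be a random even integer in $[2,n-2]$ such that, for each $j$, the event $\{\tau=j\}$ is determined by $X_{1,n},\dots,X_{n-j,n}$. Then for every $F\in\mathcal C$,*
$$P_F(\underline\gamma_\tau>\gamma)\le\theta/2,\qquad P_F(\overline\gamma_\tau<\gamma)\le\theta/2.$$
*In particular, $I_\tau$ is valid on $\mathcal C$.*

If only $F_u\in\mathcal C$ is assumed for some level $u$, apply the procedure to the $m$ largest observations. Conditioning on $X_{n-m,n}$ shows that the coverage is at least $(1-\theta)P\{\mathrm{Bin}(n,\bar F(u))>m\}$.

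We now choose the threshold. For $n\ge64$, put
$$Y_j=X_{n-j,n}-X_{1,n},\qquad D_j=\ln(Y_j/Y_{2j}).$$
Let $\widehat\tau$ be the largest power of two $j\in[8,n/8]$ such that
$$D_{2j}\le e^{1/\sqrt j}D_j, \tag{2.2}$$
and let $\widehat\tau=8$ if there is none. Theorem 2.1 applies to $\widehat\tau$, and $I_{\widehat\tau}$ is location and scale invariant. Its length is described by
$$\ell_n(F)=\min\Big\{s,\ \inf_{0<k<n}\max\Big(\Delta\big(\ln(n/k)\big),\ \frac s{\sqrt k}\Big)\Big\}, \tag{2.3}$$
where $k$ is real.

**Theorem 2.2.** *There are positive constants $c$ and $C$, depending only on $\theta$, such that for all $n\ge64$ and all $F\in\mathcal C$,*
$$c\,E_F\,\ell_n(F_{X_{1,n}})\ \le\ \inf_I E_F|I|\ \le\ E_F|I_{\widehat\tau}|\ \le\ C\,E_F\,\ell_n(F_{X_{1,n}}).$$
*The infimum is over all intervals valid on $\mathcal C$.*

The competing intervals need not be invariant, and they may be designed for the particular $F$. If $\gamma<0$, then $\Delta\ge|\gamma|$, so no valid interval has vanishing expected length. For heavy tails we obtain the following rates, where $\asymp$ means equality of order.

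**Corollary 2.1.** *Let $F\in\mathcal C$ and $\gamma>0$. Then $E_F|I_{\widehat\tau}|=O(n^{-\gamma/(2\gamma+1)})$. Suppose further that $h(\ln t)-\gamma\asymp t^{\rho_0}$ as $t\to\infty$, and that either $\rho_0=-\gamma$ or $\liminf_{y\downarrow0}F(x_*+y)/y^2>0$. Then*
$$E_F|I_{\widehat\tau}|\asymp\inf_IE_F|I|\asymp n^{\rho_0/(1-2\rho_0)}.$$

This is the error rate of the Hill estimator computed from $X_i-x_*$ with the best sample fraction.

The same limits give a band for extreme quantiles, of the form used by Weissman (1978). For $j=2^i$, let $[p_j^-,p_j^+]$ be the equal-tailed interval of probability $1-\theta'/\{i(i+1)\}$ for the $\mathrm{Beta}(j+1,n-j)$ law, where $\theta'\in(0,1)$.

**Corollary 2.2.** *Let $F\in\mathcal C$, $n\ge64$ and $j=\widehat\tau$. With probability at least $1-\theta-\theta'$, simultaneously for all $t\ge1/p_j^-$,*
$$X_{1,n}+Y_j\,(tp_j^-)^{\max(\underline\gamma_j,0)}\le U(t)\le\max\big\{X_{n,n},\ X_{1,n}+Y_j\,(tp_j^+)^{\overline\gamma_j}\big\}.$$

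The next result shows that neither shape condition suffices alone.

**Theorem 2.3.** *Let $F\in\mathcal C$ and $\gamma>0$.*

*i. If $I$ is valid on the class obtained by dropping (C2), then $P_F(\sup I=\infty)\ge1-\theta$.*

*ii. If $I$ is valid on the class obtained by dropping (C1), then $P_F(\inf I\le0)\ge1-\theta$.*

*In both cases the enlarged class is restricted to d.f.s in a domain of attraction.*

The class $\mathcal C$ fixes the sign of the bias and forces it to be $O(t^{-\gamma})$ when $\gamma>0$. Our second model allows either sign and slower decay, and does not involve $x_*$. Put
$$A(t)=\xi(\ln t)-\gamma.$$
For smooth $U$ this is the usual second order function $tU''(t)/U'(t)+1-\gamma$. For $b>0$, let $\mathcal K_b$ be the class of d.f.s for which $R$ is convex or concave, $\gamma$ is finite, and
$$t^b|A(t)|\ \text{ is nonincreasing on }(1,\infty). \tag{2.4}$$
When $A$ has constant sign, (2.4) already implies convexity or concavity. If $tA'(t)/A(t)\to\rho<-b$, then $F_u\in\mathcal K_b$ for all sufficiently high $u$. Condition (2.4) plays the part of the self-similarity condition of Giné and Nickl (2010), and it does not bound the size of $A$. By Theorem 2.3(i), $b=0$ cannot be allowed.

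For this model we use the estimator of Pickands (1975). Put
$$P_j=\frac1{\ln2}\ln\frac{X_{n-j,n}-X_{n-2j,n}}{X_{n-2j,n}-X_{n-4j,n}},\qquad M_j=2+|P_j|+|P_{8j}|,\qquad T_j=\frac{|P_j-P_{8j}|}{M_j}.$$
With i.i.d. standard exponential variables $e_1,e_2,\dots$, define
$$B_j=\sum_{i=j+1}^{2j}\frac{e_i}i,\qquad \nu_j=\max\Big(|B_j-\ln2|,\ \Big|\ln\frac{B_j}{\ln2}\Big|\Big),\qquad N_j=3\max_{0\le i\le4}\nu_{2^ij}. \tag{2.5}$$
Let $r_j(\theta)$ be the $(1-\theta)$-quantile of $N_j$, and put $\Lambda=1+2/b$. Let $J_j$ be the closed interval with endpoints
$$P_j\pm\Lambda M_j\{T_j+2r_j(\theta)\}$$
if $r_j(\theta)\le1/2$, and let $J_j=\mathbb R$ otherwise.

For $n\ge2048$, let $\widetilde\tau$ be the largest power of two $j\in[32,n/64]$ such that
$$T_j\le2/\sqrt j+6r_j(1/32), \tag{2.6}$$
with $\widetilde\tau=32$ if there is none. Put $\widetilde I=J_{\widetilde\tau/32}$, and put $\widetilde I=\mathbb R$ for smaller $n$. Finally, define $\widetilde\ell_n(F)$ by (2.3) with $|\xi-\gamma|$ in place of $\Delta$.

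**Theorem 2.4.** *The interval $\widetilde I$ is location and scale invariant, and it is valid on $\mathcal K_b$ for every $n$. There are positive constants $c$ and $C$, depending only on $\theta$, such that for all $n$ and all $F\in\mathcal K_b$ with $\gamma\ge0$,*
$$c\,\widetilde\ell_n(F)\le\inf_IE_F\min(|I|,s)\le E_F\min(|\widetilde I|,s)\le C\Lambda^2\,\widetilde\ell_n(F).$$
*The infimum is over all intervals valid on $\mathcal K_b$. The common order is $n^{\rho/(1-2\rho)}$ if $|A(t)|\asymp t^\rho$, and $n^{-1/2}$ at generalized Pareto laws.*

## 3. Some familiar models

We first check the conditions for four families.

– **Pareto** $(\gamma)$, with $\bar F(x)=x^{-1/\gamma}$ for $x>1$. Here $R(x)=\gamma x$ and $A=0$. The law belongs to $\mathcal C$ and to every $\mathcal K_b$, and $\rho_0=-\gamma$.

– **Burr** $(\alpha,\beta)$, with $\bar F(x)=(1+x^\alpha)^{-\beta}$ and $\gamma=1/(\alpha\beta)$. Here
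$$R(x)=\gamma(x+x^{1-\alpha}),\qquad A(t)=\frac{\gamma(1-\alpha)}{t^{1/\beta}-1},\qquad\rho_0=-1/\beta.$$
The law belongs to $\mathcal C$ for $\alpha\ge1$, and to $\mathcal K_b$ for all $\alpha>0$ and $b\le1/\beta$.

– **Fréchet** $(\gamma)$, with $F(x)=e^{-w}$ and $w=x^{-1/\gamma}$. Here
$$R(x)=\gamma x\,\frac{e^w-1}w,\qquad R'(x)-\gamma=\sum_{m\ge1}\frac{(\gamma-m)w^m}{(m+1)!}.$$
For $\gamma\le1$ all coefficients are nonpositive, so the law belongs to $\mathcal C$. At $x=U(t)$, the product $tw=-t\ln(1-1/t)$ decreases in $t$. Hence for $\gamma\le 1$ the law also belongs to $\mathcal K_b$ when $b\le1$. If $\gamma=1$, then $\rho_0=-1$ and $|A(t)|\asymp t^{-2}$.

– **Absolute Student** $(d)$, scaled so that $f(x)\propto(1+x^2)^{-(d+1)/2}$ for $x>0$. The formula
$$\frac{R(x)}x=\int_1^\infty y^{-d-1}\Big(1+\frac{y^2-1}{1+x^2y^2}\Big)^{(d+1)/2}dy$$
gives (C2), $\gamma=1/d$ and $\rho_0=-2/d$. Next,
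$$R''(x)=\frac{d+1}{(1+x^2)^2}\big\{(1+dx^2)R(x)-x(1+x^2)\big\}.$$
The function $\bar F(x)-x(1+x^2)f(x)/(1+dx^2)$ vanishes at infinity and has derivative $-2(1+x^2)f(x)/(1+dx^2)^2$. It is therefore positive, which gives (C1) for every $d>0$.

Table 1 lists the resulting orders. It covers the three models simulated by Li, Peng and Nadarajah (2008).

**Table 1.** *Optimal order of the expected length, truncated at $s$ for $\mathcal K_b$.*

| Model | Valid on $\mathcal C$ | Valid on $\mathcal K_b$ |
|---|---|---|
| Pareto $(\gamma)$ | $n^{-\gamma/(2\gamma+1)}$ | $n^{-1/2}$ |
| Burr $(\alpha,\beta)$ | $n^{-1/(\beta+2)}$ for $1\le\alpha\le2$ | $n^{-1/(\beta+2)}$ for $\alpha\ne1$, $b\le1/\beta$ |
| Fréchet $(1)$ | $n^{-1/3}$ | $n^{-2/5}$ for $b\le1$ |
| Absolute Student $(d)$ | $n^{-2/(d+4)}$ | not examined |

The first row shows when the bias $(k_0/k)^\gamma$ can be removed from a valid interval. On $\mathcal C$, no bias correction improves the order $n^{-\gamma/(2\gamma+1)}$ that this term imposes. On $\mathcal K_b$, its effect on the rate disappears.

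These are theoretical comparisons, and no simulations are reported. The numerical constants have not been optimized. In particular, $\widetilde I$ needs a large sample to be informative.

## 4. Proofs

Unless stated otherwise, $c$ and $C$ denote positive constants depending at most on $\theta$. By Rényi's representation we may write
$$X_{n-j,n}=V(Z_j),\qquad Z_j=\sum_{i=j+1}^n\frac{e_i}i. \tag{4.1}$$
Then $B_j=Z_j-Z_{2j}$. The variables $e_1,\dots,e_j$ are independent of
$$\mathcal F_j=\sigma(X_{1,n},\dots,X_{n-j,n}),$$
and the differences $Z_i-Z_j$, $i<j$, are the order statistics of $j$ independent standard exponentials.

Rosenthal's inequality shows that every absolute moment of $\sqrt j(B_j-\ln2)$ is bounded in $j$. Since $2jB_j$ dominates a $\mathrm{Gamma}(j)$ variable, $EB_j^{-r}$ is bounded over $j\ge r+1$. Each $\ln B_j$ has all moments, and $|\ln x|\le|x-1|(1+1/x)$. Hence
$$\sup_{j\ge1}E(\sqrt j\,\nu_j)^r<\infty\quad(r>0),\qquad \sup_{j\ge8}EB_{2j}^{-8}<\infty. \tag{4.2}$$
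We also use the elementary inequality
$$g^+\le(\ln V_g)'(z)=\frac g{1-e^{-gz}}\le g^++\frac1z,\qquad g\in\mathbb R,\ z>0. \tag{4.3}$$

Five lemmas precede the proofs of the theorems.

**Lemma 4.1.** *Let $F\in\mathcal C$. Then $\xi(z)\le\gamma$ and $\gamma^+\le h(z)\le\gamma^++1/z$. The function $\Delta$ is nonnegative and right continuous, $\Delta=-(\ln h)'$ almost everywhere, and $\Delta(0+)=\infty$. Moreover,*
$$\Delta(z+y)\le e^{-\gamma^+y}\Delta(z),\qquad y\ge0. \tag{4.4}$$

*Proof.* Differentiation gives $(\ln h)'=\xi-h$. By (C2), $h$ is nonincreasing, so $\xi\le h$. By (C1), $\xi$ is nondecreasing and right continuous. Thus $\xi\le\gamma\le h$, and $h\ge\gamma^+$ because $h>0$.

From $\xi\le\gamma$ we get
$$V(z)-x_*\ge V'(z)\int_0^ze^{-\gamma y}\,dy,$$
and (4.3) gives the upper bound on $h$. Since $\ln(V(z)-x_*)\to-\infty$ as $z\downarrow0$, we have $h(0+)=\infty$, and so $\Delta(0+)=\infty$.

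Finally, at $x=V(z)$,
$$(V(z)-x_*)\Delta(z)=R(x)-(x-x_*)R'(x).$$
This is nonincreasing by convexity, whereas $e^{-\gamma^+z}(V(z)-x_*)$ is nondecreasing. This proves (4.4). □

**Lemma 4.2.** *Let $0<z_0<z_1<z_2$, and suppose $g\le\xi\le g'$ on $(z_0,z_2)$. Then*
$$\frac{V(z_2)-V(z_1)}{V(z_1)-V(z_0)}$$
*is at least its value for $V_g$ and at most its value for $V_{g'}$.*

*Proof.* Divide the numerator and the denominator by $V'(z_1)$. Each becomes an integral of $\exp\int_{z_1}^z\xi$. Increasing $\xi$ increases this integrand for $z>z_1$ and decreases it for $z<z_1$. □

Let $S_j(g)$ be the statistic $\widehat\gamma^H_n(j/2,j)$ computed from the values $V_g(Z_i)$. It depends only on $g$ and $e_1,\dots,e_j$. By Lemma 4.2, $S_j(g)$ and its quantile $q_j(g)$ are nondecreasing in $g$.

**Lemma 4.3.** *There is a function $\mu$ such that, for $-1\le g\le g'$ and even $j$,*
$$\mu(g')-\mu(g)\ge c(g'-g),\qquad E|S_j(g)-\mu(g)|+|q_j(g)-\mu(g)|\le\frac{C(1+g^+)}{\sqrt j}.$$

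*Proof.* Put $\psi_g(y,z)=\ln\{V_g(z+y)/V_g(z)\}$. In law, $S_j(g)$ is the average of $\psi_g(E_i,B_{j/2})$ over $j/2$ independent standard exponentials $E_i$, independent of $B_{j/2}$. Let $\mu(g)=E\psi_g(E_1,\ln2)$. By (4.3),
$$0\le\psi_g(y,\ln2)\le\Big(g^++\frac1{\ln2}\Big)y,\qquad|\partial_z\psi_g(y,z)|\le\frac1z.$$
So replacing $B_{j/2}$ by $\ln2$ changes the average by at most $\nu_{j/2}$, and the new average has standard deviation at most $C(1+g^+)/\sqrt j$. With (4.2) this bounds the expectation. Markov's inequality then bounds the quantile.

The function $\phi(w)=w/(1-e^{-w})$ is convex with positive derivative. For $g\ge-1$,
$$\partial_g\psi_g(y,z)=\int_z^{z+y}\phi'(gw)\,dw\ge\int_z^{z+y}\phi'(-w)\,dw.$$
Integrating in $g$ and taking expectations at $z=\ln2$, $y=E_1$ proves the first assertion. □

**Lemma 4.4.** *Let $k\ge1$ and $\eta>0$. Let $q\ge2$ and $j_0$ be powers of two, let $j$ range over powers of two, and let $\tau$ be a random power of two. Suppose there are events $\Omega$ and $\Omega_j$ such that:*

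*(a) $P(\Omega^c)\le C_0/k$;*

*(b) $\Omega\cap\{\tau<j\}\subset\Omega_j$ whenever $j_0\le j\le\eta k$;*

*(c) for $j\ge j_0$, the events $\Omega_j,\Omega_{qj},\Omega_{q^2j},\dots$ are independent, each with probability at most $1/q$.*

*If $W_j\ge0$ and $EW_j^4\le C_0$ for all possible values $j$ of $\tau$, then $E(W_\tau/\sqrt\tau)\le C/\sqrt k$. Here $C$ depends only on $\eta$, $q$, $j_0$ and $C_0$.*

*Proof.* For $j\ge j_0$, let $r$ be the number of $i\ge1$ with $q^ij\le\eta k$. Then $q^{r+1}j>\eta k$, so
$$P(\tau\le j)\le C_0/k+q^{-r}\le Cj/k.$$
Enlarging $C$ extends this bound to $j<j_0$. By Hölder's inequality,
$$E(W_\tau/\sqrt\tau)\le C\sum_jj^{-1/2}\min(1,j/k)^{3/4}\le C/\sqrt k,$$
because the sums over $j\le k$ and $j>k$ are geometric. □

**Lemma 4.5.** *Let two d.f.s $G_1,G_2$ agree up to $x_0$, where both have tail probability $\pi$ and reciprocal hazard rate $r>0$. Suppose that beyond $x_0$, on their respective supports,*
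$$r+(g-\delta)(x-x_0)\le R_i(x)\le r+g(x-x_0),\qquad i=1,2,$$
*where $g\ge0$ and $\delta>0$. Then the total variation distance between the laws of samples of size $n$ is at most $5\sqrt{n\pi}\,\delta/(1+g)$.*

*Proof.* We may take $x_0=0$ and $r=1$. Put $\Psi=(\bar G_1\bar G_2)^{1/2}$, so that $-\Psi'=\Psi(R_1^{-1}+R_2^{-1})/2$. The function $\Psi$ falls from $\pi$ to zero on the common support beyond $0$. Hence the Hellinger affinity $\mathcal A$ satisfies
$$1-\mathcal A=\frac12\int\Psi\,\big(R_1^{-1/2}-R_2^{-1/2}\big)^2. \tag{4.5}$$

Let $Y=V_g(e_1)$, whose hazard rate is $1/(1+gy)$. Then $\Psi(y)\le\pi P(Y>y)$. Put $w(y)=\delta y/(1+gy)$, an increasing function.

Where $w\le1/2$, the square in (4.5) is at most $w^2/(1+gy)$, since $(1-w)^{-1/2}-1\le w$. This region contributes at most $\pi Ew(Y)^2/2$.

On the remaining region, bound the integrand, including the factor $1/2$, by $-\Psi'$. Its contribution is at most $\pi P(w(Y)>1/2)\le4\pi Ew(Y)^2$.

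Direct integration gives
$$Ew(Y)^2=\frac{2\delta^2}{(1+g)(1+2g)}.$$
Thus $1-\mathcal A\le9\pi\delta^2/(1+g)^2$. The squared total variation distance is at most $1-\mathcal A^{2n}\le2n(1-\mathcal A)$. □

*Proof of Theorem 2.1.* Condition on $X_{1,n}$. The other observations form an i.i.d. sample from $F_{X_{1,n}}\in\mathcal C$. Let $V,h,\xi$ refer to this d.f. Then (4.1) holds with the term $i=n$ omitted, and
$$\widehat\gamma^H_n(j,n-1)=\frac1j\sum_{i<j}\int_{Z_j}^{Z_i}h,\qquad \frac1j\sum_{i<j}(Z_i-Z_j)=\frac1j\sum_{i=1}^je_i=:\bar e_j.$$
Lemmas 4.1 and 4.2 give
$$\gamma^+\bar e_j\le\widehat\gamma^H_n(j,n-1)\le h(Z_j)\bar e_j,\qquad S_j(\xi(Z_j))\le\widehat\gamma^H_n(j/2,j)\le S_j(\gamma). \tag{4.6}$$
Hence $\overline\gamma_j<\gamma$ implies $\bar e_j<a_j$, and $\underline\gamma_j>\gamma$ implies $S_j(\gamma)>q_j(\gamma)$. Each of the implied events has probability at most $\theta/2$ and is independent of $\mathcal F_j$. Intersect with $\{\tau=j\}\in\mathcal F_j$ and sum over $j$. □

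*Proof of Theorem 2.2.* The middle inequality follows from Theorem 2.1. In steps (i)–(iii) we keep the conditioning of the preceding proof. Define $k\in[1,n]$ by $\ell_n(F_{X_{1,n}})=s/\sqrt k$.

(i). *The length at a given threshold.* Put $a=\max(\xi(Z_j),-1)$. By (4.6), $\underline\gamma_j<g\le a$ implies $q_j(g)\ge S_j(a)$. Lemma 4.3 then gives
$$c(a-g)\le\mu(a)-\mu(g)\le|S_j(a)-\mu(a)|+Cs/\sqrt j.$$
Since $a$ is $\mathcal F_j$-measurable, $E\{(a-\underline\gamma_j)^+\mid\mathcal F_j\}\le Cs/\sqrt j$.

We also have $\inf_ja_j>0$ and $|a_j-1|\le C/\sqrt j$. So (4.6) gives
$$E\{(\overline\gamma_j-h(Z_j))^+\mid\mathcal F_j\}\le Ch(Z_j)/\sqrt j.$$
Together these yield
$$E(|I_j|\mid\mathcal F_j)\le\min\{\Delta(Z_j),\,1+h(Z_j)\}+C\,\frac{1+h(Z_j)}{\sqrt j}. \tag{4.7}$$
For $j\le n/8$ we have $Z_j\ge B_{2j}$, and so $1+h(Z_j)\le s+1/B_{2j}$.

(ii). *The gap is small when the rule stops.* We have
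$$D_j=\int_{Z_{2j}}^{Z_j}h\le B_jh(Z_{2j}).$$
Since $-(\ln h)'=\Delta$ is nonincreasing, Jensen's inequality gives
$$D_{2j}\ge h(Z_{2j})\int_0^{B_{2j}}e^{y\Delta(Z_{2j})}dy\ge B_{2j}\,h(Z_{2j})\,e^{B_{2j}\Delta(Z_{2j})/2}.$$
Therefore (2.2) implies
$$\Delta(Z_j)\le\frac2{B_{2j}}\Big(\frac1{\sqrt j}+\Big|\ln\frac{B_j}{B_{2j}}\Big|\Big).$$
Put $W_j=(1+1/B_{2j})\{1+\sqrt j\,|\ln(B_j/B_{2j})|\}$. By (4.2), its fourth moment is bounded over $j\ge8$. On $\{\widehat\tau=j\}$, the right side of (4.7) is at most $CsW_j/\sqrt j$. For $j=8$, where (2.2) may fail, use the second entry of the minimum. Hence
$$E|I_{\widehat\tau}|\le Cs\,E\big(W_{\widehat\tau}/\sqrt{\widehat\tau}\big). \tag{4.8}$$

(iii). *The rule does not stop too late.* We apply Lemma 4.4 with $\eta=10^{-4}$ and $q=4$. Let $\Omega$ be the event that more than $k/4$ of the $Z_i$ exceed $\ln(n/k)+1$. Their number is binomial with mean $(n-1)k/(en)\in[k/3,k]$, so Chebyshev's inequality gives (a).

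If $k>1$, then (2.3) and monotonicity give $\Delta(z)\le s/\sqrt k$ for $z>\ln(n/k)$. By (4.4) and $s\le e^{\gamma^+}$, we get $\Delta(z)\le1/\sqrt k$ for $z>\ln(n/k)+1$. Thus on $\Omega$, for $8\le j\le\eta k$, we have $\Delta\le0.01/\sqrt j$ on $[Z_{4j},\infty)$. Consequently
$$\ln\frac{D_{2j}}{D_j}\le\ln\frac{B_{2j}h(Z_{4j})}{B_jh(Z_j)}\le\ln\frac{B_{2j}}{B_j}+\frac{0.01(B_j+B_{2j})}{\sqrt j}.$$
If $\widehat\tau<j$, then (2.2) fails at $j$. This proves (b) with
$$\Omega_j=\big\{\sqrt j\ln(B_{2j}/B_j)+0.01(B_j+B_{2j})>1\big\}.$$

The events $\Omega_j,\Omega_{4j},\dots$ involve disjoint sets of the $e_i$. By the central limit theorem, $\sqrt j\ln(B_{2j}/B_j)$ converges in law to $N(0,3/(4\ln^22))$. Hence, with $\Phi$ the standard normal d.f.,
$$\lim_jP(\Omega_j)\le1-\Phi(0.78)<1/4.$$
So (c) holds for an absolute constant $j_0\ge8$. Lemma 4.4 and (4.8) give
$$E(|I_{\widehat\tau}|\mid X_{1,n})\le C\ell_n(F_{X_{1,n}}),$$
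which proves the upper bound.

(iv). *Two alternatives.* We now drop the conditioning. Let $I$ be valid on $\mathcal C$, let $F\in\mathcal C$, and put
$$\kappa=\frac{1-2\theta}{20},\qquad z_0=\inf\{z>0:\Delta(z)\le\kappa s\sqrt{e^z/n}\},\qquad\delta=\kappa s\sqrt{e^{z_0}/n}. \tag{4.9}$$
By Lemma 4.1, $0<z_0<\infty$ and $\Delta(z_0)\le\delta\le\Delta(z_0-)$. By (2.3), $\delta\ge\kappa\ell_n(F)$.

Put $g_1=h(z_0)$ and $g_2=\max(g_1-\delta,-1)$. Let $G_i$ agree with $F$ up to $x_0=V(z_0)$, and let its reciprocal hazard rate continue linearly from there with slope $g_i$. If $g_i<0$, the support ends where this line reaches zero. Since $\xi(z_0-)\le g_i\le h(z_0)$, both (C1) and (C2) are preserved. Thus $G_i\in\mathcal C$, with index $g_i$. Also
$$g_1-g_2\ge\min(\delta,s)\ge\kappa\ell_n(F).$$

Beyond $x_0$, conditions (C1) and (C2) place $R$ between the lines through $(x_0,R(x_0))$ with slopes $g_1-\delta$ and $g_1$. Apply Lemma 4.5 with $\pi=e^{-z_0}$ and $g=g_1\ge\gamma^+$. The sample laws of $F$ and $G_i$ are within $5\kappa$ in total variation. Therefore
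$$P_F\{|I|\ge\kappa\ell_n(F)\}\ge P_F(g_1\in I,\ g_2\in I)\ge1-2\theta-10\kappa=10\kappa. \tag{4.10}$$

(v). *Averaging over the minimum.* Let $Z=-\ln\bar F(X_{1,n})$, which is exponential with rate $n$. Given $Z>z$, the sample is i.i.d. from $F_{V(z)}\in\mathcal C$, and $Z-z$ is again exponential with rate $n$. Choose $K$ with $e^{-K}=5\kappa$. Applying (4.10) to $F_{V(z)}$ gives
$$E_F\big[|I|\,\mathbf 1\{z<Z\le z+K/n\}\big]\ge5\kappa^2e^{-nz}\ell_n(F_{V(z)}).$$
Multiply by $n$ and integrate over $z>0$. This yields $KE_F|I|\ge5\kappa^2E_F\ell_n(F_{X_{1,n}})$. □

*Proof of Corollary 2.1.* Here constants may depend on $F$. Take $x_*=0$, and let $m$ be the median. Lemma 4.1 gives $0\le h-\gamma\le\Delta=O(e^{-\gamma z})$. Hence $U(t)\asymp t^\gamma$.

At the point $x$, the gap $\Delta$ of $F_v$ exceeds that of $F$ by $vR(x)/\{x(x-v)\}$. For $v\le m$ we also have $1/2\le\bar F(v)\le1$. So for $v\le m$ and all large $t$,
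$$\ell_n(F)/\sqrt2\le\ell_n(F_v)\le\Delta(\ln t)+Cvt^{-\gamma}+s\sqrt{t/n}. \tag{4.11}$$
The event $X_{1,n}>m$ contributes at most $s2^{-n}$ to $E\ell_n(F_{X_{1,n}})$. Taking $t=n^{1/(2\gamma+1)}$ proves the first assertion.

Next,
$$h(z)-\gamma\le\Delta(z)\le\int_{z-1}^\infty\Delta=\ln\frac{h(z-1)}\gamma.$$
Under the further assumption, this gives $\Delta(\ln t)\asymp t^{\rho_0}$, and so $\ell_n(F)\asymp n^{\rho_0/(1-2\rho_0)}$.

If $\rho_0=-\gamma$, the term $Cvt^{-\gamma}$ in (4.11) is $O(\Delta(\ln t))$. In the other case,
$$E\min(X_{1,n},m)=\int_0^m\bar F(y)^n\,dy=O(n^{-1/2}),$$
so this term is $O(\sqrt{t/n})$ in expectation. Take $t=n^{1/(1-2\rho_0)}$ and apply Theorem 2.2. □

*Proof of Corollary 2.2.* The variable $\bar F(X_{n-j,n})$ has the $\mathrm{Beta}(j+1,n-j)$ law. A union bound and the proof of Theorem 2.1 show that, with probability at least $1-\theta-\theta'$, at $j=\widehat\tau$,
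$$p_j^-\le\bar F(X_{n-j,n})\le p_j^+,\qquad\underline\gamma_j\le\gamma,\qquad\bar e_j\ge a_j.$$
In the notation of that proof, $U(t)=V(z)$ with $z-Z_j=\ln\{t\bar F(X_{n-j,n})\}\ge0$, and
$$\ln\frac{U(t)-X_{1,n}}{Y_j}=\int_{Z_j}^zh.$$
The lower bound follows from $h\ge\gamma^+$.

If $U(t)\ge X_{n,n}$, the average of $h$ over $[Z_j,z]$ is at most its average over each $[Z_j,Z_i]$, $i<j$. It is therefore at most $\widehat\gamma^H_n(j,n-1)/\bar e_j\le\overline\gamma_j$. This gives the upper bound. □

*Proof of Theorem 2.3.* We modify $R$ beyond a point $x_0$.

(i). For $g>\gamma$, continue $R$ linearly with slope $g$. This preserves (C1).

(ii). For $0<g<\gamma$, continue $R$ as $\max\{R(x_0),g(x-x_*)\}$. This is continuous because $h\ge\gamma$, and it preserves (C2).

In both cases the new d.f. has index $g$, and its sample law is within $n\bar F(x_0)$ of that of $F$ in total variation. Letting $x_0\to\infty$ gives $P_F(g\in I)\ge1-\theta$. Now let $g\to\infty$ in (i) and $g\downarrow0$ in (ii). □

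*Proof of Theorem 2.4.* Invariance is clear. If $n<2048$, validity is trivial, and the upper bound holds because $\widetilde\ell_n(F)\ge s/\sqrt n$. In (i) and (ii) we assume $n\ge2048$ and use (4.1) without conditioning.

(i). *Coverage.* By Lemma 4.2 and continuity in $g$, there is $\xi_j$ between $\xi(Z_{4j})$ and $\xi(Z_j)$ such that
$$P_j\ln2=\ln V_{\xi_j}(B_j)-\ln V_{-\xi_j}(B_{2j}).$$
If both $B_j$ and $B_{2j}$ are replaced by $\ln2$, the right side becomes $\xi_j\ln2$. So (4.3) and (2.5) give
$$|P_i-\xi_i|\le(1+|\xi_i|)N_j,\qquad i\in\{j,8j\}. \tag{4.12}$$

Put $Q_j=T_j+2N_j$ and suppose $N_j\le1/2$. Then $1+|\xi_i|\le2(1+|P_i|)$. The two errors in (4.12) thus add up to at most $2M_jN_j$, and $|\xi_{8j}-\xi_j|\le M_jQ_j$.

We also have $B_{4j}\ge1/2$. The numbers $\xi_j$ and $\xi_{8j}$ lie on the same side of $\gamma$, and (2.4) gives
$$|\xi_{8j}-\gamma|\ge|\xi(Z_{8j})-\gamma|\ge e^{b/2}|\xi(Z_{4j})-\gamma|\ge(1+b/2)|\xi_j-\gamma|.$$
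It follows that
$$|\xi_j-\gamma|\le(2/b)M_jQ_j,\qquad|P_j-\gamma|\le\Lambda M_jQ_j. \tag{4.13}$$
Thus $N_j\le r_j(\theta)$ implies $\gamma\in J_j$. Since $N_{j/32}$ is independent of $\mathcal F_j$ and $\{\widetilde\tau=j\}\in\mathcal F_j$, summing over $j$ proves validity.

(ii). *The upper bound.* Let $\gamma\ge0$, and put $\omega(z)=\min\{1,|\xi(z)-\gamma|/s\}$. This function is nonincreasing. We claim that
$$\omega(Z_j)\le6\Lambda Q_j,\qquad T_j\le2\omega(Z_{32j})+6N_j, \tag{4.14}$$
$$\min(|J_j|/s,1)\le C\Lambda\{\omega(Z_{32j})+N_j+r_j(\theta)\}. \tag{4.15}$$

The first inequality is trivial unless $6\Lambda Q_j<1$. In that case $N_j\le1/2$, and (4.13) gives
$$M_j\le2+2|P_j|+M_jT_j\le2s+3\Lambda M_jQ_j.$$
So $M_j\le4s$, and $|\xi(Z_j)-\gamma|\le|\xi_j-\gamma|\le4s\Lambda Q_j$.

Since $T_j\le1$, the other two inequalities are trivial unless $\omega(Z_{32j})\le1/2$ and $N_j\le1/2$. In that case $s/2\le1+|\xi_i|\le3s/2$ for $i\in\{j,8j\}$. By (4.12),
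$$s/2\le M_j\le5s,\qquad|P_j-P_{8j}|\le s\{\omega(Z_{32j})+3N_j\}.$$
This completes the proof of (4.14). It also proves (4.15) when $r_j(\theta)\le1/2$, and (4.15) is trivial otherwise.

By (4.2), both $r_j(\theta)$ and $r_j(1/32)$ are at most $C/\sqrt j$. Put $W_j=1+\sqrt j(N_j+N_{j/32})$, which has bounded fourth moment. On $\{\widetilde\tau=j\}$, (2.6) and (4.14) give $\omega(Z_j)\le C\Lambda W_j/\sqrt j$. For $j=32$ this bound follows from $\omega\le1$. Applying (4.15) at $j/32$, we obtain
$$\min(|\widetilde I|,s)\le C\Lambda^2s\,W_{\widetilde\tau}/\sqrt{\widetilde\tau}.$$

Define $k\in[1,n]$ by $\widetilde\ell_n(F)=s/\sqrt k$. Let $\Omega$ be the event that more than $k/2$ of the $Z_i$ exceed $\ln(n/k)$. Then $P(\Omega^c)\le4/k$. On $\Omega$, for $32\le j\le k/64$, we have $\omega(Z_{32j})\le1/\sqrt k\le1/\sqrt j$. By (4.14), failure of (2.6) then implies
$$\Omega_j=\{N_j>r_j(1/32)\}.$$
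This event depends only on $e_{j+1},\dots,e_{32j}$. Lemma 4.4 with $q=j_0=32$ and $\eta=1/64$ gives the upper bound.

(iii). *The lower bound.* Choose $\sigma\in\{-1,1\}$ with $\sigma(\xi-\gamma)\ge0$. Define $\kappa$, $z_0$ and $\delta$ by (4.9) with $|\xi-\gamma|$ in place of $\Delta$. Then $\delta\ge\kappa\widetilde\ell_n(F)$. Moreover, $|\xi-\gamma|\ge\delta$ before $z_0$, and $|\xi-\gamma|\le\delta$ after $z_0$. If $z_0=0$, then $\xi$ is bounded, so $V(0):=x_*$ is finite and $R(x_*+)\in(0,\infty)$.

Let $G$ be obtained by continuing $R$ linearly from $V(z_0)$ with slope $\gamma+\sigma\delta$, which is then the index of $G$. Convexity or concavity is preserved. The function in (2.4) for $G$, at $t=e^z$, equals
$$e^{bz}\big(|\xi(z)-\gamma|-\delta\big)^+.$$
This is nonincreasing, so $G\in\mathcal K_b$.

Apply Lemma 4.5 with $g=\max(\gamma,\gamma+\sigma\delta)$. The sample laws of $F$ and $G$ are within $5\kappa$ in total variation. Every interval valid on $\mathcal K_b$ therefore satisfies
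$$P_F(|I|\ge\delta)\ge1-2\theta-5\kappa=15\kappa.$$
Since $\min(\delta,s)\ge\kappa\widetilde\ell_n(F)$, the lower bound follows. The stated rates follow by balancing $|A(n/k)|$ and $k^{-1/2}$ in the definition of $\widetilde\ell_n(F)$. □
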